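# From Simplex to Polytope: The Shape of the Pareto Set under Variable Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective optimization (MOO), trade-offs are usually indexed by a simplex of weights, and the Pareto set of a regular strongly convex problem is a curved simplex. In this work, we ask what replaces the simplex when each objective depends on only some of the variables. We first show that, for objectives that are strictly convex and coercive in their own variables, weighted-sum solutions extend to a continuous map from the *hypergraphic polytope* of the dependency structure onto the Pareto set. Next, for smooth strongly convex objectives, we prove that this map is generically bi-Lipschitz once the shared blocks of variables reach an explicit size, which is sharp for every acyclic structure. The Pareto set then has one corner for each acyclic orientation of the dependency hypergraph. Lastly, we determine the exact exponent of the number of Dirichlet weights needed to $\varepsilon$-cover the Pareto set. With $m$ objectives arranged in a chain, uniform weights need about $\varepsilon^{-m(m-1)/2}$ samples. Concentration $1/(m-1)$ attains the optimal exponent $m-1$ for every structure, and no larger concentration does.

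## 1 Introduction

A multi-objective problem has a whole set of Pareto optimal solutions, and a practitioner often wants to see this set before choosing from it. The standard approach is to draw weights from the simplex and minimize the corresponding weighted sums. When every objective is strongly convex in all variables, this is well justified: the solution depends continuously on the weights and, under a rank condition, identifies the Pareto set with the simplex (Hamada et al., 2020).

Hu and Yu (2025) observed that many learning problems violate this hypothesis for a structural reason, namely that each objective involves only some of the variables. They refined Pareto stationarity by giving each block of variables its own weight vector, after merging blocks until the function-variable graph has no cycle. Their theory helps decide whether a *given* point is optimal. We ask about all optimal points at once:

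> *What does the function-variable graph say about the shape of the Pareto set, and how should weights be chosen to traverse it?*

The answer is the Minkowski sum of the weight simplices of the blocks. It is a simplex for multi-task learning, a cube for a chain, and an associahedron or a permutohedron for other natural structures. Entire faces of this polytope can correspond to a single point of the usual simplex, which is why uniformly drawn weights rarely reach them.

Our contributions are as follows:

- We parametrize the Pareto set by this polytope for every dependency structure, with no merging of cycles and no smoothness (Theorem 1). For smooth problems the parametrization is Lipschitz and can be evaluated at a uniform linear rate (Theorem 2).
- We show that a regular Pareto set has the faces and corners of the polytope (Theorem 3). We give a block size that makes regularity generic, and prove it sharp for every acyclic structure (Theorem 4).
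- We compute the exact covering exponent of symmetric Dirichlet weights, for every structure and every concentration (Theorem 5), and identify the optimal concentrations (Corollary 1).

## 2 Related Works

**Topology of Pareto sets.** The curved-simplex picture goes back to Smale (1973). Hamada et al. (2020) proved it for $C^2$ strongly convex problems whose Jacobian has corank one on the Pareto set, and showed that this condition is generic with $d\ge 2m-3$ variables. Hamada and Ichiki (2021) treated $C^1$ objectives. Mizota et al. (2021) obtained a continuous surjection from the simplex without differentiability. These results require strong convexity in all variables, so they do not apply once any objective omits any variable. In our notation they concern a single block.

**Traversing Pareto fronts.** Dirichlet weights are widely used in Pareto front learning (e.g., Navon et al., 2021). Roy et al. (2023) use the simplex as a coordinate system for optimizing over the Pareto set. More recently, Jiang et al. (2026a,b) adjust the weights to control the distribution of solutions on the front. The weighted-sum analysis of Jiang et al. (2026b) uses a bi-Lipschitz chart over the simplex. Under sparsity, the weighted-sum map need not even extend continuously to the simplex (Example 1).

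**Exact optimality conditions.** Characterizations of individual Pareto optima in degenerate convex problems are classical (Ben-Israel et al., 1977; Zlobec, 1984). So is their approximation by positively weighted sums (Arrow et al., 1953). Che et al. (2024) describe them by sequences of weighted sums, and Hu and Yu (2025, Theorem 2) use a related peeling argument. Step 3 in our proof of Theorem 1 uses this known idea.

**Hypergraphic polytopes.** Minkowski sums of coordinate simplices were studied by Postnikov (2009), and Benedetti et al. (2019) describe their faces through acyclic orientations. Matúš (2003) and Morton (2013) showed that they parametrize systems of conditional probabilities. The correspondence in Lemma 1 is theirs, and we add the Lipschitz estimate that we need by a standard electrical-flow argument. To our knowledge, the connection with Pareto sets, the sparse genericity threshold and the covering exponents are new.

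## 3 Preliminaries

### 3.1 Sparse Multi-Objective Minimization

We minimize $\mathbf f=(f_1,\dots,f_m)$, with $m\ge2$, over $\mathbf w=(\mathbf w_1,\dots,\mathbf w_k)\in\mathbb R^d$, where block $\mathbf w_j$ has $d_j\geq 1$ coordinates. A point $\mathbf w$ is *Pareto optimal* if $\mathbf f(\mathbf z)\le\mathbf f(\mathbf w)$ implies $\mathbf f(\mathbf z)=\mathbf f(\mathbf w)$. We write $\mathrm{PO}$ for the set of such points.

The *dependency structure* specifies the nonempty set $F_j\subseteq[m]$ of objectives that use block $j$. Let $m_j=|F_j|$ and $I_i=\{j:i\in F_j\}$, so that $f_i$ is a function of $\mathbf w_{I_i}$. A block is *shared* if $m_j\ge2$. We assume that the bipartite graph of objectives and blocks is connected, since its components are independent problems. We use two assumptions, of which the second implies the first.

**Assumption 1.** *Each $f_i$ is real-valued, strictly convex and coercive as a function of $\mathbf w_{I_i}$.*

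**Assumption 2.** *Each $f_i$ is $C^2$ and, as a function of $\mathbf w_{I_i}$, satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$. We put $\kappa=L/\mu$.*

For $\boldsymbol\lambda>0$, let $\mathbf w(\boldsymbol\lambda)$ be the unique minimizer of $\sum_i\lambda_if_i$. For differentiable $\mathbf f$, let $J=[\nabla f_1,\dots,\nabla f_m]$ and $J^j=[\nabla_{\mathbf w_j}f_i]_{i\in F_j}$.

### 3.2 The Hypergraphic Polytope

Let $\Delta(F)=\operatorname{conv}\{\mathbf e_i:i\in F\}\subset\mathbb R^m$. The *hypergraphic polytope* of the structure is
$$Q=\Delta(F_1)+\dots+\Delta(F_k).$$
For $\mathbf a\in\mathbb R^m$, put $\underline a_j=\min_{i\in F_j}a_i$ and $F_j^{\mathbf a}=\{i\in F_j:a_i=\underline a_j\}$. The face of $Q$ minimizing $\langle\mathbf a,\cdot\rangle$ is $Q^{\mathbf a}=\sum_j\Delta(F_j^{\mathbf a})$. The *clusters* of $\mathbf a$ are the connected components of the hypergraph on $[m]$ with edges $F_j^{\mathbf a}$. Thus
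$$\dim Q^{\mathbf a}=m-\#\{\text{clusters of }\mathbf a\},\qquad \dim Q=m-1. \tag{1}$$
In particular, the vertices of $Q$ correspond to the *acyclic orientations*. These are the distinct maps $j\mapsto(\text{first member of }F_j)$ induced by linear orders of the objectives.

Given $\boldsymbol\lambda>0$, write $\lambda(F)=\sum_{i\in F}\lambda_i$ and normalize the weights within each block:
$$x_{ij}(\boldsymbol\lambda)=\frac{\lambda_i\,\mathbf 1[i\in F_j]}{\lambda(F_j)},\qquad p_i(\boldsymbol\lambda)=\sum_jx_{ij}(\boldsymbol\lambda).$$
One may read $p_i$ as the fractional number of blocks controlled by objective $i$. Let $X$ be the closure of the set of matrices $x(\boldsymbol\lambda)$, and let $x^j$ denote column $j$ of $x$. Below, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

**Lemma 1** (cf. Morton, 2013, Theorem 4.3). *Taking row sums is a homeomorphism $X\to Q$. Its inverse $\mathbf p\mapsto x[\mathbf p]$ maps the relative interior of $Q$ onto $\{x(\boldsymbol\lambda):\boldsymbol\lambda>0\}$ and satisfies*
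$$\|x[\mathbf p]-x[\mathbf q]\|_1\le(m-1)\|\mathbf p-\mathbf q\|_1 .$$
*On the relative interior of $Q^{\mathbf a}$ this inverse is smooth, and its column $j$ has support $F_j^{\mathbf a}$.*

(Proofs are collected in Appendix A.)

## 4 Illustrative Examples

The following two examples show what can and cannot be expected. Both Pareto sets are computed from Theorem 1 below.

**Example 1.** *Let $f_1=(w_1-1)^2+w_3^2$, $f_2=(w_2-1)^2+w_1^2$ and $f_3=(w_3-1)^2+w_2^2$. Then*
$$\mathbf w(\boldsymbol\lambda)=\Big(\tfrac{\lambda_1}{\lambda_1+\lambda_2},\ \tfrac{\lambda_2}{\lambda_2+\lambda_3},\ \tfrac{\lambda_3}{\lambda_3+\lambda_1}\Big).$$
*As $t\to0$, the weights $(1,t,t^2)$ and $(1,t^2,t)$ have the same limit, but their solutions tend to $(1,1,0)$ and $(1,0,0)$. The Pareto set is*
$$\{\mathbf w\in[0,1]^3:\ w_1w_2w_3=(1-w_1)(1-w_2)(1-w_3)\},$$
*a curved hexagon bounded by six edges of the cube. The polytope $Q$ is also a hexagon.*

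The graph here is a cycle, so the refined partition of Hu and Yu (2025) merges all three variables. The resulting stationary set contains the whole line $(1,s,0)$ and does not reveal the hexagon.

One might hope that the Pareto set always looks like $Q$. However, small blocks can pinch it.

**Example 2.** *Let $f_1=w_1^2$, $f_2=(w_1-w_2)^2+(w_2-1)^2$ and $f_3=(w_2+1)^2$. Here $Q$ is a parallelogram. The Pareto set consists of two triangles meeting at the origin, one with vertices $(0,0),(0,-1),(-1,-1)$ and one with vertices $(0,0),(0,\frac12),(1,1)$. When $w_2=0$, the first two objectives agree on $w_1$, and a segment of $Q$ collapses to a point.*

## 5 The Shape of the Pareto Set

For differentiable $\mathbf f$, let $G(x,\mathbf w)\in\mathbb R^d$ have blocks
$$G_j(x,\mathbf w)=\sum_{i\in F_j}x_{ij}\nabla_{\mathbf w_j}f_i(\mathbf w).$$

**Theorem 1.** *Under Assumption 1, there is a unique continuous map $\Phi:Q\to\mathbb R^d$ with $\Phi(\mathbf p(\boldsymbol\lambda))=\mathbf w(\boldsymbol\lambda)$ for all $\boldsymbol\lambda>0$, and*
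$$\Phi(Q)=\mathrm{PO}.$$
*If $\mathbf f$ is differentiable, then $\Phi(\mathbf p)$ is the only solution of $G(x[\mathbf p],\mathbf w)=\mathbf 0$. Moreover, for positive weights $\boldsymbol\lambda^n$, the solutions $\mathbf w(\boldsymbol\lambda^n)$ converge for every problem satisfying Assumption 1 with the given structure iff $\mathbf p(\boldsymbol\lambda^n)$ converges.*

The last assertion says that $Q$ is forced on us: no two of its points can be identified. When the graph is a tree, any positive block weights can be glued into one $\boldsymbol\lambda$, so $X=\prod_j\Delta(F_j)$. The equations $G=\mathbf 0$ then express refined Pareto stationarity. When the graph has cycles, $X$ specifies which block weights are compatible.

Near the boundary of $Q$, weighted sums can be arbitrarily ill-conditioned. Nevertheless, the parametrization is uniformly stable.

**Theorem 2.** *Under Assumption 2, let $K=2\sqrt m\,(4\kappa\sqrt m)^{m-1}$ and $M=\max_i\max_{\mathrm{PO}}\|\nabla f_i\|$. Then*
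$$\|\Phi(\mathbf p)-\Phi(\mathbf q)\|\le\frac{2(m-1)KM}{\mu}\,\|\mathbf p-\mathbf q\|_1,$$
*and $\Phi$ is $C^1$ on the relative interior of each face. For every $\mathbf p\in Q$, the iteration $\mathbf w^{t+1}=\mathbf w^t-\frac1LG(x[\mathbf p],\mathbf w^t)$ satisfies*
$$\|\mathbf w^t-\Phi(\mathbf p)\|\le K\big(1-\tfrac1{2\kappa}\big)^t\,\|\mathbf w^0-\Phi(\mathbf p)\|.$$

To exclude the pinching in Example 2, we extend the classical rank condition.

**Definition 1** (Regularity). *A point $\mathbf w\in\mathrm{PO}$ is regular if at least one of the following holds:*

*(a) every $J^j(\mathbf w)$ has a one-dimensional kernel;*

*(b) the kernel of $J(\mathbf w)$ is spanned by one strictly positive vector.*

*The problem is regular if all its Pareto optimal points are.*

Define the *order* of $\mathbf w\in\mathrm{PO}$ as the largest dimension of a $C^1$ submanifold without boundary that passes through $\mathbf w$ and lies in $\mathrm{PO}$. A *corner* is a point of order zero. These notions depend only on the set $\mathrm{PO}$.

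**Theorem 3.** *For a regular problem satisfying Assumption 2, the map $\Phi:Q\to\mathrm{PO}$ is bi-Lipschitz. If $\mathbf p$ lies in the relative interior of a face $\sigma$, then $\Phi(\mathbf p)$ has order $\dim\sigma$. In particular, the corners of $\mathrm{PO}$ are in bijection with the acyclic orientations of the dependency structure.*

A *tilt* adds to each $f_i$ a linear function of $\mathbf w_{I_i}$. It preserves the structure and Assumption 2.

**Theorem 4.** *Suppose Assumption 2 holds and*
$$d_j\ge m+m_j-3\quad\text{for every shared block }j. \tag{2}$$
*Then almost every tilt of $\mathbf f$ is regular. Conversely, if the graph is a tree and (2) fails, then there is a quadratic problem with this structure, satisfying Assumption 2, for which $\Phi$ is non-injective after every sufficiently small tilt.*

For a single block, (2) is the bound $d\ge2m-3$ of Hamada et al. (2020).

## 6 Covering the Pareto Set with Random Weights

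We now study Algorithm 1, which draws weights in the usual way and then normalizes them block by block. By Theorem 2, $T=O(\log(1/\varepsilon))$ steps compute $\mathbf w(\boldsymbol\lambda)$ to accuracy $\varepsilon$, however small the weights are. It remains to choose $N$ and $\alpha$.

---

**Algorithm 1:** Block-Normalized Random Scalarization

**Input:** structure $(F_j)$, objectives $\mathbf f$, initializer $\mathbf w^0$, concentration $\alpha>0$, integers $N,T$

Repeat independently $N$ times:

1. Draw $\boldsymbol\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and set $\mathbf w\leftarrow\mathbf w^0$.
2. Apply the update $\mathbf w\leftarrow\mathbf w-\frac1LG(x(\boldsymbol\lambda),\mathbf w)$ a total of $T$ times.
3. Output $\mathbf w$.

---

Some parts of $Q$ can be reached only with weights of sizes $\lambda_i\lesssim\varepsilon^{b_i}$. The next definition describes the exponents $b_i$ that the structure can force.

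**Definition 2** (Tight Labeling). *Let $\mathbf b\in\mathbb Z_{\ge0}^m$. There is a step from $i'$ to $i$ if, for some $j$, we have $i'\in F_j^{\mathbf b}$, $i\in F_j$ and $b_i\le b_{i'}+1$. We call $\mathbf b$ tight if every objective can be reached by steps from one with label $0$. With $|\mathbf b|=\sum_ib_i$, put*
$$\Gamma_\alpha=\max_{\mathbf b\text{ tight}}\big(\dim Q^{\mathbf b}+\alpha|\mathbf b|\big).$$

The labeling $\mathbf b=\mathbf 0$ shows that $\Gamma_\alpha\ge m-1$. A set *$\varepsilon$-covers* $\mathrm{PO}$ if every Pareto optimal point is within distance $\varepsilon$ of it. In the next theorem $\varepsilon\to0$, with the problem and $\alpha$ fixed.

**Theorem 5.** *For $\boldsymbol\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$,*
$$\inf_{\mathbf p\in Q}\ \Pr\big(\|\mathbf p(\boldsymbol\lambda)-\mathbf p\|_1\le\varepsilon\big)=\Theta(\varepsilon^{\Gamma_\alpha}). \tag{3}$$
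*Under Assumption 2, $N=O\big(\varepsilon^{-\Gamma_\alpha}\log\frac1{\varepsilon\beta}\big)$ independent solutions $\mathbf w(\boldsymbol\lambda)$ suffice to $\varepsilon$-cover $\mathrm{PO}$ with probability at least $1-\beta$. If the problem is also regular, then $N=\Omega(\varepsilon^{-\Gamma_\alpha})$ are necessary for probability $1/2$.*

By Theorem 3, any $\varepsilon$-cover of a regular Pareto set has $\Omega(\varepsilon^{-(m-1)})$ points. So $m-1$ is the best possible exponent, and we can say exactly when it is attained.

Call $U\subseteq[m]$ *self-connected* if the sets $F_j$ contained in $U$ connect it. Singletons count as self-connected. Let $u$ be the largest size of a self-connected proper subset of $[m]$.

**Corollary 1.** *We have $\Gamma_\alpha=m-1$ iff $\alpha\le1/u$. Hence $\alpha=1/(m-1)$ is the largest concentration that is optimal for all structures. For uniform weights, $\Gamma_1\le m(m-1)/2$, with equality for the chain and the ladder defined below.*

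## 7 Application to Common Dependency Structures

The table applies our results to regular problems. Its first three rows are the structures used in the benchmark experiments of Hu and Yu (2025).

| Structure | Sets $F_j$ | Type of $Q$ | Corners | $\Gamma_1$ | Largest optimal $\alpha$ |
|---|---|---|---|---|---|
| Multi-task | $[m]$ and singletons | simplex | $m$ | $m-1$ | $1$ |
| Ladder | $\{j,\dots,m\}$ | cube | $2^{m-1}$ | $\binom m2$ | $\frac1{m-1}$ |
| Chain | $\{j,j+1\}$ | cube | $2^{m-1}$ | $\binom m2$ | $\frac1{m-1}$ |
| Intervals | all intervals of $[m]$ | associahedron | $\frac1{m+1}\binom{2m}m$ | $\binom m2$ | $\frac1{m-1}$ |
| Pairwise | all pairs | permutohedron | $m!$ | $\binom m2$ | $\frac1{m-1}$ |

In the first row $u=1$. In the other rows $\{2,\dots,m\}$ is self-connected and $b_i=i-1$ is tight. The familiar simplex and uniform weights are therefore appropriate for multi-task learning. For a chain of ten objectives, in contrast, changing $\alpha$ from $1$ to $1/9$ lowers the covering exponent from $45$ to $9$.

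## 8 Conclusion and Discussion

We showed that variable sparsity replaces the simplex of trade-offs by a hypergraphic polytope. For regular problems, this polytope determines both the corners of the Pareto set and the exponent for covering it with random weights.

Three limitations remain. Our constants can be exponential in $m$, and we have not optimized them. Our lower bounds concern distance between solutions: the upper bounds pass to the Pareto front because $\mathbf f$ is locally Lipschitz, but we claim no lower bound in objective space. Finally, the exact genericity threshold for graphs with cycles is open, since we prove (2) necessary only for trees.

## A Proofs Omitted from the Main Text

### A.1 Proof of Lemma 1

In this proof we allow disconnected structures and isolated objectives. Let $V$ be the linear space parallel to $Q$, and let $\psi(\theta)=\sum_j\log\sum_{i\in F_j}e^{\theta_i}$. With $x=x(e^\theta)$, we have $\nabla\psi(\theta)=\mathbf p(e^\theta)$ and
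$$\nabla^2\psi(\theta)=\sum_j\ \sum_{\{i,i'\}\subseteq F_j}x_{ij}x_{i'j}(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^\top. \tag{4}$$
This matrix is positive definite on $V$. Adding an element of $V^\perp$ to $\theta$ leaves $x$ unchanged. For $\mathbf p\in\operatorname{relint}Q$, the function
$$\psi(\theta)-\langle\mathbf p,\theta\rangle\ge\max_{\mathbf q\in Q}\langle\mathbf q-\mathbf p,\theta\rangle$$
is coercive on $V$, so it has exactly one critical point there. Hence $\nabla\psi$ is a diffeomorphism from $V$ onto $\operatorname{relint}Q$, which defines $x[\mathbf p]$ on that set.

Now move $\mathbf p$ along a segment in $\operatorname{relint}Q$. Then
$$\dot x_{ij}=x_{ij}(\dot\theta_i-\phi_j),\qquad\text{where }\phi_j=\sum_ix_{ij}\dot\theta_i.$$
View $\dot x_{ij}$ as a flow from objective $i$ to block $j$. Its net outflow is $\dot p_i$ at objective $i$ and zero at each block. It runs from higher to lower potential, so it has no directed cycle. It therefore decomposes into paths between objectives, of total mass $\|\dot{\mathbf p}\|_1/2$, each with at most $2(m-1)$ edges. This gives $\|\dot x\|_1\le(m-1)\|\dot{\mathbf p}\|_1$.

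Consequently $x[\cdot]$ extends to $Q$ with the stated Lipschitz constant. Its image is $X$, and the row sums of $x[\mathbf p]$ are $\mathbf p$.

Finally, as $t\to\infty$, the matrix $x\big((\lambda_ie^{-ta_i})_i\big)$ tends to the matrix that $\boldsymbol\lambda$ defines for the structure $(F_j^{\mathbf a})$. So the restriction of $x[\cdot]$ to $Q^{\mathbf a}$ is the inverse map for that structure. The last claim follows from the first paragraph applied to it. ∎

### A.2 Proof of Theorem 1

After adding constants, we may assume $f_i\ge0$.

A *hierarchy* is an ordered partition $(B_1,\dots,B_s)$ of $[m]$ together with weights $\boldsymbol\nu>0$. Let $S_r$ be the set of blocks $j$ for which $B_r$ is the first level meeting $F_j$. Objectives in $B_r$ use only blocks in $S_{\le r}$, and every block in $S_r$ is used by some objective in $B_r$.

The hierarchy *represents* the matrix with entries $x_{ij}=\nu_i/\nu(F_j\cap B_r)$ for $j\in S_r$ and $i\in F_j\cap B_r$, and zeros elsewhere. This matrix lies in $X$: take $\lambda_i=t^r\nu_i$ on $B_r$ and let $t\to0$.

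The *solution* $\mathbf w^*$ of the hierarchy is defined successively by
$$\mathbf w^*_{S_r}=\operatorname*{argmin}_{\mathbf z}\sum_{i\in B_r}\nu_if_i(\mathbf w^*_{S_{<r}},\mathbf z). \tag{5}$$
Each minimizer exists and is unique by Assumption 1.

**Step 1: the solution depends only on the represented matrix $x$.** Consider the bipartite graph of nonzero entries of $x$. A component containing a block consists of objectives $C\subseteq B_r$ and blocks $S\subseteq S_r$, for some $r$. Problem (5) separates over these components, and $x$ determines $\boldsymbol\nu$ on each $C$ up to scale.

Thus $\mathbf w^*$ is the unique point with the following property: for every component, $\mathbf w_S$ minimizes $\sum_{i\in C}\nu_if_i$ with the other blocks fixed. This description involves only $x$. For differentiable $\mathbf f$, it is equivalent to $G(x,\mathbf w)=\mathbf 0$.

**Step 2: continuity.** Let $x(\boldsymbol\lambda^n)\to x$ and $\mathbf w^n=\mathbf w(\boldsymbol\lambda^n)$. Every subsequence has a further subsequence along which all ratios $\lambda^n_i/\lambda^n_{i'}$ converge in $[0,\infty]$. Group the objectives whose ratios have finite positive limits, and order the groups from heaviest to lightest. This yields a hierarchy representing $x$, and scales $c_r^n$ such that $\lambda_i^n/c_r^n$ tends to $\nu_i$ on $B_r$ and to $0$ on $B_{>r}$.

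Suppose inductively that $\mathbf w^n_{S_{<r}}\to\mathbf w^*_{S_{<r}}$. Blocks in $S_{\ge r}$ enter only objectives in $B_{\ge r}$. Optimality of $\mathbf w^n$ and nonnegativity of $\mathbf f$ therefore give
$$\sum_{i\in B_r}\frac{\lambda^n_i}{c^n_r}f_i(\mathbf w^n)\le\sum_{i\in B_{\ge r}}\frac{\lambda^n_i}{c^n_r}f_i(\mathbf w^n_{S_{<r}},\mathbf w^*_{S_{\ge r}})\longrightarrow\sum_{i\in B_r}\nu_if_i(\mathbf w^*).$$
By coercivity, $\mathbf w^n_{S_r}$ is bounded. Each of its limit points solves (5), so $\mathbf w^n_{S_r}\to\mathbf w^*_{S_r}$.

By Step 1, the limit $\mathbf w^*$ does not depend on the subsequence. Hence the map $x(\boldsymbol\lambda)\mapsto\mathbf w(\boldsymbol\lambda)$ has a limit at every point of $X$ and extends continuously and uniquely. Lemma 1 turns this extension into $\Phi$. Its image is the set of solutions of hierarchies.

**Step 3: the image is PO.** If $\mathbf f(\mathbf z)\le\mathbf f(\mathbf w^*)$, then uniqueness in (5) gives $\mathbf z_{S_r}=\mathbf w^*_{S_r}$ for $r=1,2,\dots$ in turn. So $\mathbf w^*\in\mathrm{PO}$.

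Conversely, let $\mathbf w\in\mathrm{PO}$. We build a hierarchy level by level. Let $B$ be the set of objectives not yet assigned, and let $S=\{j:F_j\subseteq B\}$. With the other blocks fixed, $\mathbf w_S$ is Pareto optimal for $(f_i)_{i\in B}$. By convexity and the separating hyperplane theorem, it minimizes $\sum_{i\in B}\nu_if_i$ for some nonzero $\boldsymbol\nu\ge0$. Take the support of $\boldsymbol\nu$, with these weights, as the next level. After at most $m$ rounds we obtain a hierarchy whose solution is $\mathbf w$.

**Step 4: the last assertion.** One direction is the continuity of $\Phi$. For the other, take $f_i=\sum_{j\in I_i}\|\mathbf w_j-\mathbf v_{ij}\|^2$, so that $\mathbf w_j(\boldsymbol\lambda)=\sum_ix_{ij}(\boldsymbol\lambda)\mathbf v_{ij}$. Choosing a single $\mathbf v_{ij}$ nonzero shows that each $x_{ij}(\boldsymbol\lambda^n)$ converges. ∎

### A.3 Proof of Theorem 2

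Let $T_x(\mathbf w)=\mathbf w-G(x,\mathbf w)/L$ and $\rho=1-1/(2\kappa)$. We claim that, for all $x\in X$,
$$\|T_x^t\mathbf w-T_x^t\mathbf z\|\le K\rho^t\|\mathbf w-\mathbf z\|,\qquad \|\mathbf w-\mathbf z\|\le\tfrac{2K}\mu\|G(x,\mathbf w)-G(x,\mathbf z)\|. \tag{6}$$
By continuity in $x$, it suffices to treat $x=x(\boldsymbol\lambda)$. Relabel so that $\lambda_1\ge\dots\ge\lambda_m$.

Let $D$ be the diagonal matrix equal to $\lambda(F_j)I$ on block $j$. Let $H_i$ be the average Hessian of $f_i$ on the segment $[\mathbf z,\mathbf w]$, and put $H=\sum_i\lambda_iH_i$. Then $\mu D\preceq H\preceq LD$. With $\mathbf e=\mathbf w-\mathbf z$, we have
$$\mathbf e':=T_x\mathbf w-T_x\mathbf z=(I-D^{-1}H/L)\,\mathbf e .$$
Put $S_r=\{j:\min F_j=r\}$ and $n_r(\mathbf e)=\|\mathbf e_{S_{\ge r}}\|_D/\sqrt{\lambda_r}$, where $\|\mathbf v\|_D^2=\mathbf v^\top D\mathbf v$. Since $\lambda(F_j)\ge\lambda_r$ on $S_r$ and $\lambda(F_j)\le m\lambda_r$ on $S_{\ge r}$,
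$$\|\mathbf e_{S_r}\|\le n_r(\mathbf e)\le\sqrt m\,\|\mathbf e\|.$$

The principal submatrix of $I-D^{-1}H/L$ on $S_{\ge r}$ has $D$-norm at most $1-1/\kappa$. Moreover, the rows of $H$ indexed by $S_{\ge r}$ agree with those of $H'=\sum_{i\ge r}\lambda_iH_i$. For $\mathbf v$ supported on $S_{\ge r}$, the Cauchy–Schwarz inequality for $H'$ gives
$$|\mathbf v^\top H'\mathbf e_{S_{<r}}|\le\sqrt L\,\|\mathbf v\|_D\cdot\sqrt{Lm\lambda_r}\,\|\mathbf e_{S_{<r}}\|.$$
Combining these two bounds,
$$n_r(\mathbf e')\le(1-1/\kappa)\,n_r(\mathbf e)+\sqrt m\sum_{s<r}n_s(\mathbf e).$$

Set $\tau=1/(4\kappa\sqrt m)$ and define the norm $\mathcal N=\sum_r\tau^{r-1}n_r$. Then
$$\mathcal N(\mathbf e')\le\Big(1-\frac1\kappa+\frac{\sqrt m\,\tau}{1-\tau}\Big)\mathcal N(\mathbf e)\le\rho\,\mathcal N(\mathbf e),\qquad\tau^{m-1}\|\mathbf e\|\le\mathcal N(\mathbf e)\le2\sqrt m\,\|\mathbf e\|.$$
Iterating proves the first inequality in (6). The second follows from $(1-\rho)\mathcal N(\mathbf e)\le\mathcal N(\mathbf e-\mathbf e')$, because $\mathbf e-\mathbf e'=(G(x,\mathbf w)-G(x,\mathbf z))/L$.

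By Theorem 1, $\Phi(\mathbf p)$ is a fixed point of $T_{x[\mathbf p]}$, which gives the convergence rate. Since $G$ is linear in $x$,
$$\|\Phi(\mathbf p)-\Phi(\mathbf q)\|\le\tfrac{2K}\mu\big\|G\big(x[\mathbf p]-x[\mathbf q],\Phi(\mathbf q)\big)\big\|\le\tfrac{2KM}\mu\|x[\mathbf p]-x[\mathbf q]\|_1,$$
and Lemma 1 gives the Lipschitz bound. Finally, (6) shows that $\partial_{\mathbf w}G$ is invertible. The implicit function theorem and Lemma 1 then show that $\Phi$ is $C^1$ on the relative interior of each face. ∎

### A.4 Proof of Theorem 3

Fix $\mathbf w\in\mathrm{PO}$. We first construct a $C^1$ map $\Psi$ on a neighborhood of $\mathbf w$ such that $\Psi(\Phi(\mathbf q))=\mathbf q$ whenever $\Phi(\mathbf q)$ lies in that neighborhood. Write $\mathbf z=\Phi(\mathbf q)$ and $x=x[\mathbf q]$.

In case (a) of Definition 1, each column $x^j$ solves $J^j(\mathbf z)x^j=\mathbf 0$ and $\mathbf 1^\top x^j=1$. This linear system has full column rank at $\mathbf z=\mathbf w$, hence also nearby. Its least-squares solution is a $C^1$ function of $\mathbf z$, and summing over $j$ defines $\Psi$.

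In case (b), write $x=\lim x(\boldsymbol\lambda^n)$ with $\boldsymbol\lambda^n\to\boldsymbol\lambda\in\Delta([m])$. Then $\lambda_i=\lambda(F_j)x_{ij}$ for $i\in F_j$, so $J(\mathbf z)\boldsymbol\lambda=\mathbf 0$ and $\mathbf 1^\top\boldsymbol\lambda=1$. Near $\mathbf w$, this system has full column rank and a positive $C^1$ least-squares solution $\boldsymbol\lambda(\mathbf z)$. Take $\Psi(\mathbf z)=\mathbf p(\boldsymbol\lambda(\mathbf z))$.

Thus $\Phi$ is injective. Its inverse is locally Lipschitz on the compact set $\mathrm{PO}$, hence Lipschitz.

Now let $\mathbf w=\Phi(\mathbf p)$ with $\mathbf p\in\operatorname{relint}\sigma$. The restriction of $\Phi$ to $\operatorname{relint}\sigma$ is $C^1$ and bi-Lipschitz, hence an embedding. So $\mathbf w$ has order at least $\dim\sigma$.

Conversely, let $\mathcal M\subseteq\mathrm{PO}$ be a $C^1$ submanifold through $\mathbf w$. Since $\Phi$ is Lipschitz, $\mathrm d\Psi$ is injective on $T_{\mathbf w}\mathcal M$. A two-sided curve in $\mathcal M$ through $\mathbf w$ is mapped by $\Psi$ to a two-sided curve in $Q$ through $\mathbf p$. The velocity of the latter is annihilated by every inequality of $Q$ active at $\mathbf p$, so it is parallel to $\sigma$. Therefore $\dim\mathcal M\le\dim\sigma$. ∎

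### A.5 Proof of Theorem 4

**Sufficiency.** We use three standard facts about semialgebraic sets and maps (Bochnak et al., 1998):

- A semialgebraic set is a finite union of smooth manifolds.
- The dimension of the domain of a map is at most that of its image plus the largest dimension of a fiber.
- The points with infinite fibers form a set of smaller dimension than the domain.

Let $E=\sum_jd_jm_j$. We identify both tilts and Jacobians with elements $g=(g^1,\dots,g^k)$ of $\mathbb R^E$, where $g^j$ is a $d_j\times m_j$ matrix.

For a shared block $j$, let $Y_j$ be the set of triples $(g,x,\ell)$ such that $x\in X$, $\ell$ is a line through the origin in $\{\mathbf v\in\mathbb R^{F_j}:\mathbf 1^\top\mathbf v=0\}$, and
$$g^lx^l=\mathbf 0\ \text{ for all }l,\qquad g^j\ell=\{\mathbf 0\}.$$
This set is semialgebraic. For fixed $(x,\ell)$ the display imposes $d+d_j$ independent linear conditions on $g$. By Lemma 1 and (2),
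$$\dim Y_j\le(m-1)+(m_j-2)+E-d-d_j\le E-d. \tag{7}$$

Let $g$ be the Jacobian of a tilted problem at an irregular point $\Phi(\mathbf p)$. There are two cases.

- *$\mathbf p$ lies on the relative boundary of $Q$.* Since (a) fails, some $g^j$ has a kernel of dimension at least two, so $(g,x[\mathbf p],\ell)\in Y_j$ for some $\ell$. The boundary has dimension $m-2$, which improves the count (7) by one.
- *$\mathbf p=\mathbf p(\boldsymbol\lambda)$ with $\boldsymbol\lambda>0$.* Then $\boldsymbol\lambda$ is in the kernel of the full Jacobian. Since (b) fails, this kernel contains a segment of positive vectors with sum one. By connectedness they give distinct matrices $x$. Two of these differ in some column $j$, and the difference spans a line $\ell$ with $g^j\ell=\{\mathbf 0\}$. So the fiber of $Y_j$ over $g$ is infinite.

In both cases, $g$ belongs to a fixed semialgebraic set $Z$ of dimension at most $E-d-1$. Every tilt producing an irregular point thus equals $g-J(\mathbf w)$ for some $(g,\mathbf w)\in Z\times\mathbb R^d$, where $J$ is the untilted Jacobian. These tilts lie in the $C^1$ image of finitely many manifolds of dimension less than $E$, so they form a null set.

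**Necessity for trees.** Here $X=\prod_j\Delta(F_j)$. We give the unshared blocks separate quadratic terms and ignore them from now on.

If some $d_j\le m_j-2$, then $\ker J^j$ always has dimension at least two. Column $j$ of any $x(\boldsymbol\lambda)$ can then be changed while keeping $G=\mathbf 0$, so $\Phi$ is never injective. We may therefore assume $d_j\ge m_j-1$ for all $j$.

Let block $1$ minimize $d_j-m_j$, and put $e=d_1-m_1+2$. Then
$$d_1\le m+m_1-4,\qquad e\le d_l\ \text{ for every block }l .$$
Root the tree at block $1$. Each other block $l$ has a parent objective $i(l)$, whose parent block we call $l^+$. Let $n_l$ be the number of objectives below $l$.

We construct a quadratic problem for which the system
$$G(x,\mathbf w)=\mathbf 0,\qquad J^1(\mathbf w)\,y=\mathbf 0 \tag{8}$$
has a solution with $\mathbf w=\mathbf 0$ and $y\ne x^1$, at which its derivative in $(\mathbf w,x,y)$ is onto. Here $y$ and the columns of $x$ are constrained to have sum one.

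*Weights and gradients.* Choose positive $x^1,y\in\Delta(F_1)$ that differ in every coordinate. For $l\ne1$, let $x^l$ give weight $t$ to $i(l)$ and divide the rest equally among the other members of $F_l$. Choose the gradients at $\mathbf 0$, continuously in $t$, so that $\ker J^1=\operatorname{span}(x^1,y)$ and $\ker J^l=\operatorname{span}(x^l)$. Then (8) holds at $\mathbf w=\mathbf 0$.

*Hessians.* Let $W=\operatorname{range}J^1$, which has dimension $m_1-2$. Choose a symmetric matrix $R$ close to $I$ with
$$\dim(W+RW)=\min\{d_1,\,2(m_1-2)\}.$$
Choose $\zeta\in\mathbb R^{F_1}$ with $\langle\zeta,x^1\rangle=0$ and $\langle\zeta,y\rangle=1$. The Hessian of $f_i$ has diagonal block $I+\zeta_i(R-I)$ on block $1$ if $i\in F_1$, and $I$ on its other blocks. For each $l$ with $i(l)=i$, it has a matrix $N_l$ in position $(l^+,l)$ and $N_l^\top$ in position $(l,l^+)$. All other entries vanish. These Hessians are positive definite when $R-I$ and the $N_l$ are small.

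*Linearization at $t=0$.* The first equation of (8) gives, for every block $j$,
$$\delta\mathbf w_j=-J^j\delta x^j-\sum_{l:\,l^+=j}x_{i(l)j}\,N_l\,\delta\mathbf w_l .$$
As $\delta x^j$ ranges over vectors with sum zero, $J^j\delta x^j$ covers the range of $J^j$. So for $j\ne1$, the vector $\delta\mathbf w_j$ ranges over
$$W_j=\operatorname{range}J^j+\sum_{l:\,l^+=j}N_lW_l,$$
and disjoint subtrees vary independently. Working upward from the leaves, choose the $N_l$ to maximize $\dim W_j$. Since $n_j=m_j-1+\sum_{l^+=j}n_l$ and $d_j\ge e$, induction gives $\dim W_j\ge\min\{e,n_j\}$.

After substituting $\delta\mathbf w_1$, the linearization of the second equation of (8) is
$$J^1\delta y-RJ^1\delta x^1+\sum_{l:\,l^+=1}\big(y_{i(l)}I-x_{i(l)1}R\big)N_l\,\delta\mathbf w_l .$$
The matrices in parentheses are invertible for $R$ close to $I$. Since $\sum_{l^+=1}n_l=m-m_1$, we can choose the remaining $N_l$ so that the range has dimension at least
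$$\min\big\{d_1,\ 2(m_1-2)+\min\{e,\,m-m_1\}\big\}=d_1 .$$
Scaling the $N_l$ down does not change these dimensions. Since $\partial_{\mathbf w}G$ is invertible, the derivative of (8) is onto.

The derivative remains onto for small $t>0$, when all weights are positive. Fix such a $t$. By the implicit function theorem, (8) has a nearby solution after every small tilt. Replacing $x^1$ by $y$ then gives two distinct points of $X$ with the same solution $\mathbf w$. ∎

### A.6 Proof of Theorem 5

Call $\mathbf a\in\mathbb R^m$ *admissible* if $\min_ia_i=0$ and the following holds. For every nonempty $U\subsetneq[m]$, there are a block $j$ with $F_j\not\subseteq U$ and an objective $i\in U\cap F_j$ with $a_i\le\underline a_j+1$.

Consider the multigraph on $[m]$ with an edge $e=(i,i',j)$ for each block $j$ and each pair $\{i,i'\}\subseteq F_j$. Put $t_e(\mathbf a)=a_i+a_{i'}-2\underline a_j\ge0$.

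**Lemma 2.** *For every admissible $\mathbf a$ and every spanning tree $\mathcal T$ of this multigraph,*
$$\alpha|\mathbf a|+\sum_{e\in\mathcal T}\big(1-t_e(\mathbf a)\big)\le\Gamma_\alpha .$$

*Proof.* We first treat admissible integer vectors $\mathbf b$. Applying admissibility to a nonempty set $U=\{i:b_i\ge h\}$ with $h\ge1$ shows that the label $h-1$ occurs. So all labels are less than $m$, and there are finitely many such vectors. Take one that maximizes $\dim Q^{\mathbf b}+\alpha|\mathbf b|$. We claim that it is tight.

Otherwise, let $U\neq\emptyset$ be the set of objectives that cannot be reached from label $0$, and put $\mathbf b'=\mathbf b+\mathbf 1_U$. Each $F_j^{\mathbf b}$ is either disjoint from $U$ or contained in it.

- If it is disjoint, then every $i\in F_j$ with gap $b_i-\underline b_j\le1$ is reachable, so this gap is unchanged.
- If it is contained, then $\underline b_j$ rises by one, so no gap in $F_j$ increases.

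Thus $\mathbf b'$ is admissible and $F_j^{\mathbf b}\subseteq F_j^{\mathbf b'}$ for all $j$. Since $|\mathbf b'|>|\mathbf b|$, this contradicts maximality. Consequently $\dim Q^{\mathbf b}+\alpha|\mathbf b|\le\Gamma_\alpha$ for every admissible integer vector $\mathbf b$.

For such a vector, the edges of $\mathcal T$ with $t_e(\mathbf b)=0$ form a forest inside the clusters of $\mathbf b$. By (1), there are at most $\dim Q^{\mathbf b}$ of them. All other edges have $t_e(\mathbf b)\ge1$. This proves the lemma for integer vectors.

For general $\mathbf a$, let $b_i=\lfloor a_i+\xi\rfloor$ with a single $\xi$ uniform on $[0,1)$. Then $\mathbf b$ is admissible and $\underline b_j=\lfloor\underline a_j+\xi\rfloor$. Hence $\mathbb E\,b_i=a_i$ and $\mathbb E\,t_e(\mathbf b)=t_e(\mathbf a)$. Taking expectations finishes the proof. ∎

Below, $c$ and $C$ denote positive constants that depend only on the structure and $\alpha$.

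**Lower bound in (3).** In the coordinates $\theta_i=\log(\lambda_i/\lambda_m)$, $i<m$, the Dirichlet density is proportional to $\prod_{i=1}^m\lambda_i^\alpha$. The Jacobian determinant of $\theta\mapsto(p_1,\dots,p_{m-1})$ is a principal minor of the Laplacian (4). By the matrix-tree theorem, the density of $\mathbf p(\boldsymbol\lambda)$ on $Q$ is therefore proportional to
$$\frac{\prod_i\lambda_i^\alpha}{\sum_{\mathcal T}\prod_{(i,i',j)\in\mathcal T}x_{ij}x_{i'j}}. \tag{9}$$

Call a point *$\delta$-deep*, for $0<\delta<1$, if the $\ell_1$ ball of radius $\delta$ around it in the affine hull of $Q$ lies in $Q$. Suppose $\mathbf p(\boldsymbol\lambda)$ is $\delta$-deep, and let $U\subsetneq[m]$ be nonempty. Every $\mathbf q\in Q$ satisfies $\sum_{i\in U}q_i\ge\#\{j:F_j\subseteq U\}$. We can move mass $\delta/2$ out of $U$ without leaving $Q$, so
$$\sum_{i\in U}\ \sum_{j:\,F_j\not\subseteq U}x_{ij}\ge\delta/2 .$$
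One of these terms is at least $\eta:=\delta/(2mk)$.

Define $\mathbf a$ by $\lambda_i=\eta^{a_i}\max_{i'}\lambda_{i'}$. Since $x_{ij}\le\eta^{a_i-\underline a_j}$, the previous paragraph shows that $\mathbf a$ is admissible. The numerator of (9) is at least $m^{-\alpha m}\eta^{\alpha|\mathbf a|}$. The term of a tree $\mathcal T$ in the denominator is at most $\eta^{\sum_{e\in\mathcal T}t_e(\mathbf a)}$. By Lemma 2, the density at every $\delta$-deep point is at least $c\,\delta^{\Gamma_\alpha-(m-1)}$.

Fix a closed ball in $\operatorname{relint}Q$. For any $\mathbf p\in Q$, shrink this ball toward $\mathbf p$ by the factor $\varepsilon/(2k)$. Since $Q$ has $\ell_1$ diameter at most $2k$, the image lies within distance $\varepsilon$ of $\mathbf p$. It consists of $c\varepsilon$-deep points and has volume at least $c\varepsilon^{m-1}$. Its probability is therefore at least $c\varepsilon^{\Gamma_\alpha}$.

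**Upper bound in (3).** Take a tight $\mathbf b$ attaining $\Gamma_\alpha$, and fix $\mathbf p\in\operatorname{relint}Q^{\mathbf b}$. Let $\mathcal E$ be the event $\|\mathbf p(\boldsymbol\lambda)-\mathbf p\|_1\le\varepsilon$. By Lemma 1, on $\mathcal E$ we have
$$\frac{\lambda_i}{\lambda_{i'}}=\frac{x_{ij}[\mathbf p]}{x_{i'j}[\mathbf p]}+O(\varepsilon)\qquad\text{for }i'\in F_j^{\mathbf b},\ i\in F_j.$$
The fraction on the right is positive if $b_i=b_{i'}$ and zero otherwise. So within each cluster, the logarithms of the weight ratios lie in fixed intervals of length $O(\varepsilon)$. Following steps from label $0$ also gives $\lambda_i\le C\varepsilon^{b_i}$ for all $i$.

Write $\lambda_i=\gamma_i/\Sigma$, where the $\gamma_i$ are independent $\mathrm{Gamma}(\alpha)$ variables with sum $\Sigma$. Since $\Sigma$ is independent of $\boldsymbol\lambda$, we have $\Pr(\mathcal E)=C\Pr(\mathcal E,\ \Sigma\le1)$. On the latter event, $\gamma_i\le C\varepsilon^{b_i}$.

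The density of $\log\gamma_i$ at $s$ is at most $Ce^{\alpha s}$. For a cluster of size $n$ and label $h$, integrate over its $n-1$ log-ratios and one remaining coordinate. This contributes a factor $O(\varepsilon^{n-1}\varepsilon^{\alpha nh})$. Multiplying over the clusters and using (1),
$$\Pr(\mathcal E)\le C\varepsilon^{\dim Q^{\mathbf b}+\alpha|\mathbf b|}=C\varepsilon^{\Gamma_\alpha}.$$

**Covering.** Take an $\varepsilon$-net of $Q$ with $O(\varepsilon^{-(m-1)})$ points. By (3), the $\varepsilon$-ball around a given net point is missed by all $N$ samples with probability at most $\exp(-cN\varepsilon^{\Gamma_\alpha})$. A union bound and the Lipschitz bound of Theorem 2 give the sufficient sample size, after rescaling $\varepsilon$.

For a regular problem, $\Phi^{-1}$ is Lipschitz. With $\mathbf p$ as in the upper bound, the probability that some sample lies within $\varepsilon$ of $\Phi(\mathbf p)$ is then $O(N\varepsilon^{\Gamma_\alpha})$. This gives the necessary sample size. ∎

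### A.7 Proof of Corollary 1

**Suppose $\alpha\le1/u$.** Let $\mathbf b$ be tight, with $q$ clusters. For each $h\ge1$, split $U_h=\{i:b_i\ge h\}$ into connected components, using the sets $F_j\subseteq U_h$. Each component is a self-connected proper subset, so it has at most $u$ members.

A sequence of steps from label $0$ must enter such a component through a set $F_j\not\subseteq U_h$. It therefore enters at an objective with label exactly $h$, and the whole cluster of that objective lies in the component. Distinct pairs (level $h$, component) give distinct clusters with positive label, so there are at most $q-1$ such pairs. Hence
$$|\mathbf b|=\sum_{h\ge1}|U_h|\le u(q-1),\qquad\dim Q^{\mathbf b}+\alpha|\mathbf b|\le(m-q)+(q-1)=m-1 .$$

**Suppose $\alpha>1/u$.** Take a self-connected proper subset $U$ of size $u$, and let $\mathbf b=\mathbf 1_U$. Then $U$ is one cluster, and $\mathbf b$ is tight because the graph is connected.

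Let $U'$ be any other cluster. Every $F_j$ meeting $U'$ lies in $U\cup U'$, and by connectedness one of them meets $U$. So $U\cup U'$ is self-connected, and maximality of $u$ forces $U\cup U'=[m]$. There are thus exactly two clusters, and $\Gamma_\alpha\ge m-2+\alpha u>m-1$.

We always have $u\le m-1$, with equality for the chain. This proves the claim about $\alpha=1/(m-1)$.

**Uniform weights.** A tight labeling takes consecutive values $0,\dots,s-1$ and has at least $s$ clusters. Hence
$$\dim Q^{\mathbf b}+|\mathbf b|\le(m-s)+\tbinom s2+(m-s)(s-1)=ms-\tbinom{s+1}2\le\tbinom m2 .$$
For the chain and the ladder, the labeling $b_i=i-1$ is tight and attains this bound. ∎
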